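# Distortion lower bounds for embedding finite metrics into Wasserstein space

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning places objects in a target space whose distances should reflect their dissimilarities. Wasserstein spaces over a low-dimensional ground space are attractive targets, since they contain a snowflake of every finite metric almost isometrically. Andoni, Naor and Neiman asked whether, for $1<p\le 2$, every $n$-point metric embeds into the $p$-Wasserstein space over $\mathbb R^3$ with distortion $O((\log n)^{1-1/p})$. This would match their lower bound. We show that the answer is negative for every such $p$: in any fixed ground dimension, some $n$-point metrics require distortion $(\log n)^{1-1/(2p)-o(1)}$. For the quadratic cost, this raises the exponent from $1/2$ to $3/4$. We also show that the ground dimension of a family of distributions cannot in general be reduced by more than a constant factor at constant distortion, even by arbitrary nonlinear maps. Both results follow from a dimension-dependent concentration inequality for measure-valued maps on flat tori.

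## 1 Introduction

Embedding is a basic step in learning from graphs, words and other relational data. One is given a finite metric space $(X,\mathrm{dist})$ and looks for a faithful copy of it in a target space. A map $f:X\to Y$ has *distortion* at most $D$ if, for some $s>0$,
$$
s\,\mathrm{dist}(x,y)\le \mathrm{dist}_Y(f(x),f(y))\le Ds\,\mathrm{dist}(x,y)\qquad\text{for all }x,y\in X.
$$
For Euclidean targets, the worst-case distortion of an $n$-point metric has order $\log n$ (Bourgain, 1985; Linial et al., 1995). This limitation motivates the use of curved targets.

This paper concerns embeddings that represent each object by a probability distribution and compare distributions by optimal transport. Examples include elliptical distributions (Muzellec and Cuturi, 2018) and point clouds in a ground space of small dimension (Frogner et al., 2019). We study the capacity of such representations when the distributions are unrestricted.

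**Background on Wasserstein embeddings.** Let $\mathcal P_p(\mathbb R^d)$ be the set of probability measures on $\mathbb R^d$ with finite $p$-th moment. Its metric is defined by
$$
W_p^p(\mu,\nu)=\min_\pi\int|z-z'|^p\,d\pi(z,z'),
$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. We call $d$ the *ground dimension*. We write $c_{p,d}(X)$ for the infimum of the distortions of maps from $X$ into $\mathcal P_p(\mathbb R^d)$.

Andoni, Naor and Neiman (2018) proved that, for $p>1$, the snowflake $(X,\mathrm{dist}^{1/p})$ of every finite metric embeds into $\mathcal P_p(\mathbb R^3)$ with distortion arbitrarily close to one. For the metric itself and $1<p\le2$, they found $n$-point spaces with $c_{p,3}(X)\gtrsim_p(\log n)^{1-1/p}$. They asked whether this bound is tight (Question 14 of the arXiv version):
$$
\text{does every $n$-point metric satisfy}\quad c_{p,3}(X)\lesssim_p(\log n)^{1-1/p}\ ? \tag{1}
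$$
For $p=2$, a positive answer would give a quadratic improvement over Euclidean embeddings. They noted that a negative answer would need a new obstruction to embedding into Wasserstein space.

**Our contributions.** (i) We answer (1) negatively for all $1<p\le2$, by raising the lower-bound exponent to $1-1/(2p)$. For $p=2$ we construct $n$-point metrics that satisfy, simultaneously for all $d$,
$$
c_{2,d}(X)\gtrsim\frac{(\log n)^{3/4}}{d^{1/4}(\log\log n)^{5/4}}.
$$
(ii) We construct finite subsets of $\mathcal P_p(\mathbb R^{2k})$ that require distortion $\Omega_p((k/d)^{(p-1)/(2p)})$ in $\mathcal P_p(\mathbb R^d)$. (iii) We prove the concentration inequality that gives both obstructions.

**Existing work.** To our knowledge, the bound of Andoni et al. (2018) is the best published lower bound for (1). It rests on Markov type, an invariant that does not detect the ground dimension. Zolotov (2019) showed that finite subsets of compact flat manifolds embed almost isometrically into $2$-Wasserstein space when the ground dimension is unrestricted. Random projections (Johnson and Lindenstrauss, 1984) reduce the ground dimension to the logarithm of the number of atoms, and Izzo et al. (2021) studied them for barycenters. Maps in the opposite direction, from Wasserstein space to linear spaces, are studied by Pritchard and Weighill (2023) and by Letrouit and Mérigot (2026).

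Several ingredients of our proof have earlier sources. Khot and Naor (2006) used tori without short dual vectors as obstructions to embeddings into $L_1$ and Hilbert space. Our Gaussian estimates follow ideas of Pisier (1986) and Ledoux (1994). Lower bounds on smooth test-function distances in terms of $W_p^p$ appear in Rio (2009) on the line, and in Bołbotowski and Bouchitté (2025) for $p=2$. We obtain the version we need from the insertion lemma of Ilmanen (1993), in the Hölder form of Kryštof (2018). Treating transport linearly under a density bound is in the spirit of Peyre (2018). Our use of two exponents in a Poincaré inequality adapts the extrapolation argument of Matoušek (1997). All the versions needed are proved below.

## 2 Wasserstein embedding methods

We first describe three ways to build embeddings, which explain our choice of hard instance. Throughout, $p\in(1,2]$ is fixed. The positive constants $c,C,k_0$ depend only on $p$, and $c,C$ may change from line to line. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

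### 2.1 Embeddings in a fixed ground dimension

**Example 1 (Coordinates as atoms).** Take a finite subset of $\ell_p^N$, and send $x$ to the uniform measure on the points $jR+N^{1/p}x_j$, $1\le j\le N$. For large $R$, the monotone coupling matches equal indices, so the map is an isometry into $\mathcal P_p(\mathbb R)$. The $\ell_p$ form of Bourgain's theorem then gives $c_{p,d}(X)\le C\log n$ for every $d\ge1$. ∎

**Example 2 (Snowflakes).** Suppose that the nonzero distances in $X$ lie in $[1,\Phi]$. The snowflake theorem of Andoni et al. (2018) gives $c_{p,3}(X)\le\Phi^{1-1/p}$. Thus bounded-degree expanders, for which $\Phi=O(\log n)$, satisfy (1). A counterexample needs a wider range of distances. ∎

### 2.2 Embeddings in a growing ground dimension

**Example 3 (Flat tori).** Let $\Lambda\subset\mathbb R^k$ be a full-rank lattice. Give the torus $\mathbb T=\mathbb R^k/\Lambda$ the metric $\mathrm{dist}_2(x,y)=\min_{\lambda\in\Lambda}|x-y-\lambda|$. A point of $\mathbb T$ can be represented by the uniform measure on an orbit of a finite group of rotations, as in Zolotov (2019). The next lemma is a quantitative version. ∎

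**Lemma 4 (Orbit embedding).** Suppose that $\Lambda$ has covolume at least one, and that every point of $\mathbb R^k$ is within Euclidean distance $4\sqrt k$ of $\Lambda$. Then there are measures $\omega_x\in\mathcal P_p(\mathbb R^{2k})$, each uniform on at most $(12k)^k$ points, such that
$$
\tfrac13\mathrm{dist}_2(x,y)\le W_p(\omega_x,\omega_y)\le2\,\mathrm{dist}_2(x,y)\qquad(x,y\in\mathbb T).
$$

We will show that a ground dimension of order $k$ is necessary here. Replacing the Euclidean norm by a polytope norm then increases the distortion enough to refute (1).

## 3 Torus construction and its distortion bounds

Put $a=(1+p)/2$, so that $1<a<p<2a\le3$. Let $G$ be a standard Gaussian vector in $\mathbb R^k$. The dual lattice is $\Lambda^*=\{\xi:\langle\xi,\lambda\rangle\in2\pi\mathbb Z\text{ for all }\lambda\in\Lambda\}$. Expectations over points of $\mathbb T$ refer to the uniform probability measure.

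**Lemma 5 (Lattice and directions).** For every $k\ge2$ there are a lattice $\Lambda\subset\mathbb R^k$ and a random vector $V\in\{-1,1\}^k$ with the following properties.

(a) The lattice satisfies the hypotheses of Lemma 4.

(b) Every nonzero $\xi\in\Lambda^*$ has $|\xi|\ge\sqrt k$. The density of $G$ modulo $\Lambda$ differs from $1$ by at most $e^{-k/2}$.

(c) The vector $V$ takes at most $k^C$ values, and $\mathbb EVV^\top=I$. For every $d$ and every $\mathbb R^d$-valued function $\eta$,
$$
\big|\mathbb E[V\eta(V)^\top]\big|\le C\,(\mathbb E|\eta(V)|^a)^{1/a}. \tag{2}
$$

Fix such $\Lambda$ and $V$. Let $\|\cdot\|_B$ be the norm whose unit ball $B$ is the convex hull of the values of $\pm V$. Since $\mathbb EVV^\top=I$, the support function of $B$ is at least one on the Euclidean unit sphere. Also $|V|=\sqrt k$. Therefore
$$
|u|/\sqrt k\le\|u\|_B\le|u|. \tag{3}
$$
Define
$$
\mathrm{dist}_B(x,y)=\min_{\lambda\in\Lambda}\|x-y-\lambda\|_B,\qquad h=k^{-5/(p-1)}.
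$$
Our hard instance $X_k$ is a maximal $h$-separated subset of $(\mathbb T,\mathrm{dist}_B)$.

**Theorem 6 (Distortion of Wasserstein embeddings).** For every sufficiently large $n$, there is an $n$-point metric space $X$ such that, for all $d\ge1$,
$$
c_{p,d}(X)\ge c\,\frac{(\log n)^{1-\frac1{2p}}}{d^{\frac{p-1}{2p}}\,(\log\log n)^{5/4}}.
$$
In particular, (1) fails for every $p\in(1,2]$.

**Theorem 7 (Ground dimension reduction).** For every $k\ge k_0$, there is a finite family $Y\subset\mathcal P_p(\mathbb R^{2k})$ of discrete measures, with at most $k^{Ck}$ atoms in total, such that
$$
c_{p,d}(Y)\ge c\,(k/d)^{\frac{p-1}{2p}}\qquad\text{for all }d\ge1.
$$

For a family with $N$ atoms in total, a random projection to dimension $O(\log N)$ preserves all distances between atoms within a constant factor. It therefore preserves all Wasserstein distances within the same factor. Theorem 7 shows that dimension $\Omega(\log N/\log\log N)$ can be necessary, even for nonlinear maps whose output measures have arbitrarily many atoms.

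Both theorems come from one inequality. Call a Borel map $x\mapsto\mu_x$ from $\mathbb T$ to $\mathcal P_p(\mathbb R^d)$ *admissible* if two conditions hold. First, it has finitely many values, each finitely supported and taken on a set of positive measure. Second,
$$
W_p(\mu_x,\mu_{x+u})\le\|u\|_B+2h\qquad(x\in\mathbb T,\ u\in\mathbb R^k). \tag{4}
$$

**Theorem 8 (Concentration of measure-valued maps).** Let $k\ge k_0$ and $d\ge1$. For every admissible map and independent uniform $x,y\in\mathbb T$,
$$
\mathbb E\,W_p^p(\mu_x,\mu_y)\le C\,(d/k)^{(p-1)/2}.
$$

**Remark 9 (Where the ground dimension enters).** The proof compares $\mu_x$ with the mixture $\bar\mu=\mathbb E_x\mu_x$. If all the $\mu_x$ had bounded density with respect to $\bar\mu$, a linear estimate would give typical distances $O(k^{-1/2})$. In general, the measures may be mutually singular. We show that bounded density can be restored by moving mass an average distance $O(\sqrt{d/k})$. Hölder continuity of the gradient of a suitable transport potential turns this displacement into the error $(d/k)^{(p-1)/2}$. No other step depends on $d$. ∎

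## 4 Discussion

Theorem 6 settles question (1), but it does not determine the worst-case distortion. In a fixed ground dimension, the exponent of $\log n$ lies between $1-1/(2p)$ and the value $1$ from Example 1. For $p=2$, distortion $O(\sqrt{\log n})$ for all $n$-point metrics would require ground dimension at least $c\log n/(\log\log n)^5$. We do not know whether some larger dimension suffices. Our bounds are asymptotic, concern the unregularized distance, and have constants that degenerate as $p\downarrow1$.

## A Background on optimal transport and classical inequalities

We use the following standard facts about transport (Villani, 2003). Finitely supported measures are dense in $\mathcal P_p(\mathbb R^d)$. Dilating $\mathbb R^d$ rescales $W_p$, and $W_p^p$ is convex under mixtures. If $\pi$ is an optimal coupling of two finitely supported measures, there are functions $A,A'$ on their supports such that
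$$
A'(z')-A(z)\le|z-z'|^p,\qquad\text{with equality on }\operatorname{supp}\pi. \tag{5}
$$

We also use four classical results.

- **Siegel's mean value theorem** (Siegel, 1945). For $k\ge2$ and $v>0$, there is a random lattice $L\subset\mathbb R^k$ of covolume $v$ such that $\mathbb E\sum_{\xi\in L\setminus\{0\}}f(\xi)=v^{-1}\int f$ for every continuous $f\ge0$.
- **Khintchine's inequality.** For independent uniform signs $\epsilon_j$ and an integer $\ell\ge1$, $\|\sum_ju_j\epsilon_j\|_{L^{2\ell}}\le\sqrt{2\ell}\,|u|$.
- **Urysohn's inequality.** Every convex body $B\subset\mathbb R^k$ satisfies $\operatorname{vol}(B)^{1/k}\le Ck^{-1}\mathbb E\max_{v\in B}\langle G,v\rangle$, with an absolute constant.
- **The Riesz–Thorin theorem.** Suppose a linear operator between spaces of complex Hilbert-valued functions has norm at most $1$ on $L^1$ and at most $m$ on $L^2$. Then its norm on $L^r$ is at most $m^{2(1-1/r)}$ for $1\le r\le2$.

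## B Additional proofs

We first prove Lemmas 4 and 5 and deduce Theorems 6 and 7 from Theorem 8. We then give the main argument for Theorem 8, followed by the proofs of its three lemmas.

### B.1 Proof of Lemma 4 in Section 2.2

Choose lattice vectors within distance $4\sqrt k$ of $8ke_1,\dots,8ke_k$, and let $Q$ be the matrix with these columns. Then $|Q-8kI|\le4k$, so the singular values of $Q$ lie in $[4k,12k]$. The index of $Q\mathbb Z^k$ in $\Lambda$ is at most $|\det Q|\le(12k)^k$.

Define
$$
\iota(x)=k\big(e^{2\pi i(Q^{-1}x)_j}\big)_{j=1}^k\in\mathbb C^k\cong\mathbb R^{2k}.
$$
Let $\omega_x$ be uniform on the points $\iota(x+\lambda)$, $\lambda\in\Lambda/Q\mathbb Z^k$.

For all $x,u$ we have $|\iota(x+u)-\iota(x)|\le2\pi k|Q^{-1}u|\le2|u|$. Choose representatives $x,y$ that realize $\mathrm{dist}_2(x,y)$, and match $\iota(x+\lambda)$ with $\iota(y+\lambda)$. This proves the upper bound.

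For the lower bound, let $b\in[-1/2,1/2]^k$ be congruent to $Q^{-1}u$ modulo $\mathbb Z^k$. Then $Qb-u\in\Lambda$, and
$$
|\iota(x+u)-\iota(x)|\ge4k|b|\ge\tfrac13|Qb|\ge\tfrac13\mathrm{dist}_2(u,0).
$$
Thus every atom of $\omega_x$ is at distance at least $\mathrm{dist}_2(x,y)/3$ from every atom of $\omega_y$. ∎

### B.2 Proof of Lemma 5 in Section 3

Siegel's theorem gives a lattice $\Lambda^*$ of covolume $(2\pi e)^{k/2}$ with
$$
\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{-|\xi|^2/2}\le e^{-k/2}.
$$
Each nonzero $\xi$ therefore has $|\xi|\ge\sqrt k$. The density of $G$ modulo $\Lambda$ is $\sum_{\xi\in\Lambda^*}e^{-|\xi|^2/2}e^{i\langle\xi,x\rangle}$, which proves (b).

The covolume of $\Lambda$ is $(2\pi/e)^{k/2}\ge1$. Let $E\subset\mathbb T$ be the image of the Euclidean ball of radius $2\sqrt k$. Since $\mathbb P(|G|\le2\sqrt k)\ge3/4$, the measure of $E$ is at least $(3/4)/(1+e^{-1})>1/2$. Hence $E$ meets $x-E$ for every $x$, so $E+E=\mathbb T$. This proves (a).

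For (c), we use the polynomial construction of variables with limited independence (see Alon et al., 1986). Let $\ell$ be the least integer with $2\ell\ge a/(a-1)$. Take a field of characteristic two whose size lies in $[k,2k)$. Evaluate a uniform polynomial of degree less than $2\ell$ at $k$ distinct elements, and apply a nontrivial additive character. The resulting vector $V$ takes at most $(2k)^{2\ell}$ values. Its coordinates are $2\ell$-wise independent uniform signs.

In particular, $\mathbb EVV^\top=I$, and Khintchine's inequality of order $2\ell$ holds for $V$. For a matrix $H$ with columns $H_j$, Minkowski's inequality gives
$$
\big\||H^\top V|^2\big\|_{L^\ell}\le\sum_j\|\langle H_j,V\rangle\|_{L^{2\ell}}^2\le2\ell|H|^2.
$$
By Hölder's inequality,
$$
\mathbb E\langle H^\top V,\eta(V)\rangle\le\sqrt{2\ell}\,|H|\,\|\eta(V)\|_{L^a}.
$$
Taking the supremum over $|H|=1$ proves (2). ∎

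### B.3 Proofs of Theorems 6 and 7 in Section 3

Lift $X_k$ into the Euclidean ball of radius $4\sqrt k$. By (3), the lifts are $h$-separated in the Euclidean norm. A volume comparison gives
$$
|X_k|\le(1+8\sqrt k/h)^k\le k^{Ck}. \tag{6}
$$
For $x\in\mathbb T$, let $[x]$ be a nearest point of $X_k$ under $\mathrm{dist}_B$, with ties broken in a fixed order. Maximality gives $\mathrm{dist}_B(x,[x])\le h$, and each fiber of $x\mapsto[x]$ contains an open ball. Hence, if $f:(X_k,\mathrm{dist}_B)\to\mathcal P_p(\mathbb R^d)$ is $1$-Lipschitz and has finitely supported values, then $\mu_x=f([x])$ is admissible.

*Proof of Theorem 6.* Suppose $X_k$ embeds with distortion $D$. After approximation and dilation, we may assume that the embedding $f$ has finitely supported values and that
$$
\frac{\mathrm{dist}_B(x,y)}{2D}\le W_p(f(x),f(y))\le\mathrm{dist}_B(x,y).
$$
The body $B$ has at most $2k^C$ vertices, each of length $\sqrt k$. Thus $\mathbb E\max_{v\in B}\langle G,v\rangle\le C\sqrt{k\log k}$, and Urysohn's inequality gives $\operatorname{vol}(B)^{1/k}\le C\sqrt{(\log k)/k}$.

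Since $\Lambda$ has covolume at least one, independent uniform points satisfy
$$
\mathbb P(\mathrm{dist}_B(x,y)\le R)\le R^k\operatorname{vol}(B).
$$
So, for large $k$, we have $\mathrm{dist}_B([x],[y])\ge c\sqrt{k/\log k}$ with probability at least $1/2$. Theorem 8 now yields
$$
D\ge c\sqrt{\frac{k}{\log k}}\left(\frac kd\right)^{\frac{p-1}{2p}}.
$$
By (6), we can choose $k$ of order $\log n/\log\log n$ with $|X_k|\le n$. Add further points of $\mathbb T$ to obtain exactly $n$ points. The resulting power of $\log\log n$ in the denominator is $3/2-1/(2p)\le5/4$. ∎

*Proof of Theorem 7.* Let $Y=\{\omega_x:x\in X_k\}$. Lemma 4 and (6) bound its total number of atoms. Suppose $Y$ embeds with distortion $D$. After composition, approximation and dilation, we obtain a map $f$ on $X_k$ with finitely supported values such that
$$
\frac{\mathrm{dist}_2(x,y)}{12D\sqrt k}\le W_p(f(x),f(y))\le\frac{\mathrm{dist}_2(x,y)}{\sqrt k}\le\mathrm{dist}_B(x,y).
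$$
The Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$, and $\mathrm{dist}_2(x,[x])\le h\sqrt k$. Thus $\mathrm{dist}_2([x],[y])\ge c\sqrt k$ with probability at least $1/2$. Theorem 8 gives $D^{-p}\le C(d/k)^{(p-1)/2}$. ∎

### B.4 Proof of Theorem 8 in Section 3

Fix an admissible map. Put $q=p/(p-1)$ and
$$
\bar\mu=\mathbb E_x\mu_x,\qquad s_x=W_p(\mu_x,\bar\mu),\qquad S^p=\mathbb E_xs_x^p.
$$
By the triangle inequality, it suffices to show that $S^p\le C(d/k)^{(p-1)/2}$.

Let $\gamma_t$ be the density of $tG$ on $\mathbb R^k$. For bounded Borel functions $F:\mathbb T\to\mathbb R^{k\times m}$ and $f:\mathbb T\to\mathbb R$, define
$$
w(u)=\int_{1/k}^1\frac ut\,\gamma_t(u)\,dt,\qquad
\mathcal RF(x)=\int_{\mathbb R^k}F(x+u)^\top w(u)\,du,
$$
$$
\nabla_hf(y)=h^{-1}\,\mathbb E_V\big[V\big(f(y+hV)-f(y)\big)\big].
$$
Let $(U,\theta)$ be a random pair, independent of the uniform point $x$, which equals $(G/k,\,1)$ or $(hV,\,1/(h\sqrt k))$ with equal probabilities. Then $\theta\ge1$. Since $\|V\|_B\le1$, inequalities (3) and (4) give
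$$
\mathbb E\big[\theta^pW_p^p(\mu_x,\mu_{x+U})\big]\le Ck^{-p/2}. \tag{7}
$$

**Lemma 10 (Gaussian flow).** The following statements hold for $k\ge k_0$ and all $m\ge1$.

(i) For every $M\in\mathbb R^{k\times m}$, $\int|M^\top w(u)|\,du\le|M|$. In particular, $\int|w|\le\sqrt k$.

(ii) For $r\in\{a,p\}$, $\|\mathcal RF\|_{L^r}\le Ck^{-1/2}\|F\|_{L^r}$.

(iii) There is a signed measure $\varepsilon$ on $\mathbb T$, of total mass zero and total variation at most $k^{-2}$, such that every bounded Borel $f$ satisfies
$$
\mathbb E_Gf(x+G/k)-\mathbb E_yf(y)=-\mathcal R(\nabla_hf)(x)+\int f(x+u)\,d\varepsilon(u). \tag{8}
$$

(iv) If a bounded Borel function $g$ vanishes on a subset of $\mathbb T$ of measure at least $1/2$, then
$$
\|g\|_{L^a}\le C\,\big\|\theta\,(g(x+U)-g(x))\big\|_{L^a}. \tag{9}
$$

**Lemma 11 (Smooth transport potential).** For finitely supported probability measures $\mu,\nu$ on $\mathbb R^d$, there is $\varphi\in C^1(\mathbb R^d)$ such that $\int\varphi\,d(\mu-\nu)\ge W_p^p(\mu,\nu)$ and
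$$
\|\nabla\varphi\|_{L^q(\mu)}+\|\nabla\varphi\|_{L^q(\nu)}\le CW_p^{p-1}(\mu,\nu). \tag{10}
$$
Moreover, for all $z,z',v\in\mathbb R^d$,
$$
|\varphi(z+v)-\varphi(z)-\langle\nabla\varphi(z),v\rangle|\le C|v|^p, \tag{11}
$$
$$
|\nabla\varphi(z)-\nabla\varphi(z')|\le C|z-z'|^{p-1}. \tag{12}
$$

**Lemma 12 (Relocation to bounded density).** There are probability measures $\nu_x\le16\bar\mu$, each depending only on the value $\mu_x$, such that
$$
\mathbb E_xW_p^p(\mu_x,\nu_x)\le C(d/k)^{p/2}.
$$

#### B.4.1 Proof of main result

We choose every coupling and potential as a function of the measures involved. There are finitely many such choices, so all the functions below are measurable.

*Step 1* (**Test against a smooth potential**). Let $\varphi_x$ be given by Lemma 11 for $(\mu_x,\bar\mu)$, and put $f_x(y)=\int\varphi_x\,d\mu_y$. Then
$$
s_x^p\le f_x(x)-\mathbb E_yf_x(y).
$$
Integrating (11) against an optimal coupling and using (10), we obtain
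$$
|f_x(y)-f_x(x)|\le Cs_x^{p-1}W_p(\mu_x,\mu_y)+CW_p^p(\mu_x,\mu_y). \tag{13}
$$
By (7) and Hölder's inequality,
$$
\mathbb E|f_x(x+G/k)-f_x(x)|\le Ck^{-1/2}S^{p-1}+Ck^{-p/2}.
$$
Lemma 5(a), (3) and (4) show that $W_p(\mu_x,\mu_y)\le5\sqrt k$ for all $x,y$. Convexity gives $s_x\le5\sqrt k$. So (13) bounds the oscillation of $f_x$ by $Ck$, and the last term of (8), applied to $f_x$, has absolute value at most $C/k$. Since $k^{-1}\le k^{-p/2}$,
$$
S^p\le\mathbb E_x|\mathcal R(\nabla_hf_x)(x)|+Ck^{-1/2}S^{p-1}+Ck^{-p/2}. \tag{14}
$$

*Step 2* (**Linearize the short moves**). For each $y\in\mathbb T$ and each value $v$ of $V$, take an optimal coupling $(z,z')$ of $\mu_y$ and $\mu_{y+hv}$. Define
$$
b(y,v,z)=h^{-1}\mathbb E[z'-z\mid z],\qquad
M(y,z)=\mathbb E_V[V\,b(y,V,z)^\top]\in\mathbb R^{k\times d}.
$$
Neither quantity depends on $x$. By (4) and Jensen's inequality, $\int|b(y,v,z)|^p\,d\mu_y(z)\le3^p$. Since $a<p$, inequality (2) implies
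$$
\int|M(y,z)|^p\,d\mu_y(z)\le C. \tag{15}
$$
By (11) and (4),
$$
\Big|\frac{f_x(y+hv)-f_x(y)}h-\int\langle\nabla\varphi_x(z),b(y,v,z)\rangle\,d\mu_y(z)\Big|\le Ch^{p-1}=Ck^{-5}.
$$
Applying (2) to this error gives
$$
\Big|\nabla_hf_x(y)-\int M(y,z)\nabla\varphi_x(z)\,d\mu_y(z)\Big|\le Ck^{-5}.
$$
As $\int|w|\le\sqrt k$, the quantity $\mathcal R(\nabla_hf_x)(x)$ differs by at most $C/k$ from
$$
J(x)=\int_{\mathbb R^k}\int\big\langle M(x+u,z)^\top w(u),\,\nabla\varphi_x(z)\big\rangle\,d\mu_{x+u}(z)\,du.
$$

Let $\sigma_y$ be an optimal coupling of $\mu_y$ and the measure $\nu_y$ from Lemma 12. Denote its variables by $(z,\zeta)$. Write the inner integral against $\sigma_{x+u}$, and split
$$
\nabla\varphi_x(z)=\nabla\varphi_x(\zeta)+\big(\nabla\varphi_x(z)-\nabla\varphi_x(\zeta)\big).
$$
This gives a decomposition $J=J_1+J_2$.

*Step 3* (**Bound the term with bounded density**). For each atom $\zeta$ of $\bar\mu$, set
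$$
F_\zeta(y)=\frac1{\bar\mu(\zeta)}\sum_z\sigma_y(z,\zeta)M(y,z).
$$
This function does not depend on $x$, and
$$
J_1(x)=\int\langle\mathcal RF_\zeta(x),\nabla\varphi_x(\zeta)\rangle\,d\bar\mu(\zeta).
$$
Jensen's inequality and $\nu_y\le16\bar\mu$ give
$$
\bar\mu(\zeta)|F_\zeta(y)|^p\le16^{p-1}\sum_z\sigma_y(z,\zeta)|M(y,z)|^p.
$$
By (15), it follows that $\int\|F_\zeta\|_{L^p}^p\,d\bar\mu(\zeta)\le C$. Hölder's inequality, Lemma 10(ii) and (10) now yield
$$
\begin{aligned}
\mathbb E_x|J_1(x)|
&\le\Big(\int\|\mathcal RF_\zeta\|_{L^p}^p\,d\bar\mu(\zeta)\Big)^{1/p}
\Big(\mathbb E_x\int|\nabla\varphi_x|^q\,d\bar\mu\Big)^{1/q}\\
&\le Ck^{-1/2}S^{p-1}.
\end{aligned} \tag{16}
$$

*Step 4* (**Bound the relocation error**). The bound (12) does not depend on $x$. After applying it, we may substitute $y=x+u$ by translation invariance. This gives
$$
\begin{aligned}
\mathbb E_x|J_2(x)|
&\le C\,\mathbb E_y\int\Big(\int|M(y,z)^\top w(u)|\,du\Big)|z-\zeta|^{p-1}\,d\sigma_y(z,\zeta)\\
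&\le C\,\mathbb E_y\int|M(y,z)|\,|z-\zeta|^{p-1}\,d\sigma_y(z,\zeta)\\
&\le C\big(\mathbb E_yW_p^p(\mu_y,\nu_y)\big)^{1/q}\\
&\le C(d/k)^{(p-1)/2}.
\end{aligned} \tag{17}
$$
The last three inequalities use Lemma 10(i), Hölder's inequality with (15), and Lemma 12, respectively.

Combine (14), (16) and (17). Since $k^{-p/2}\le(d/k)^{(p-1)/2}$, we obtain
$$
S^p\le Ck^{-1/2}S^{p-1}+C(d/k)^{(p-1)/2}.
$$
By Young's inequality, the first term on the right is at most $S^p/2+Ck^{-p/2}$. The theorem follows. ∎

#### B.4.2 Proofs of lemmas

*Proof of Lemma 10.* For (i), we have
$$
\int|M^\top w(u)|\,du\le\int_{1/k}^1\mathbb E|M^\top G|\,dt\le|M|.
$$
Taking $M=I$ gives the bound on $\int|w|$.

For (ii), write $\mathcal R=\int_{1/k}^1\mathcal R_t\,dt$, where $\mathcal R_tF(x)=\mathbb E_G[F(x+tG)^\top G]$. Translation invariance gives
$$
\|\mathcal R_tF\|_{L^1}\le\mathbb E_y\mathbb E_G|F(y)^\top G|\le\|F\|_{L^1}.
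$$
The Fourier coefficient of $\mathcal R_tF$ at $\xi\in\Lambda^*$ is $ite^{-t^2|\xi|^2/2}\widehat F(\xi)^\top\xi$. It vanishes at $\xi=0$. Since $se^{-s^2/4}\le1$, Lemma 5(b) bounds the $L^2$ norm of $\mathcal R_t$ by $e^{-kt^2/4}$. Both bounds also hold for complex $F$. By interpolation, the $L^r$ norm is at most $e^{-(1-1/r)kt^2/2}$. Integrating in $t$ proves (ii).

For (iii), note that $w=-\int_{1/k}^1t\nabla\gamma_t\,dt$ and $\partial_t\gamma_t=t\Delta\gamma_t$. Hence $\operatorname{div}w=\gamma_{1/k}-\gamma_1$. Since $\mathbb EVV^\top=I$, we also have $\operatorname{div}w=\mathbb E_V\,\partial_V\langle V,w\rangle$. Put
$$
e(u)=\operatorname{div}w(u)-h^{-1}\mathbb E_V\langle V,w(u)-w(u-hV)\rangle.
$$
Then $\int e=0$. For $|v|=\sqrt k$, one has $\|\partial_v^3\gamma_t\|_{L^1}\le Ck^{3/2}t^{-3}$. Taylor's formula therefore gives
$$
\|e\|_{L^1}\le\frac h2\,\mathbb E_V\int_{1/k}^1t\,\|\partial_V^3\gamma_t\|_{L^1}\,dt\le Chk^{5/2}\le Ck^{-5/2}.
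$$
Integrate the definition of $e$ against $f(x+u)$, and change variables in the term containing $w(u-hV)$. This gives
$$
\mathbb E_Gf(x+G/k)-\mathbb E_Gf(x+G)=-\mathcal R(\nabla_hf)(x)+\int f(x+u)e(u)\,du.
$$
Let $\varepsilon$ be the image of $(e+\gamma_1)\,du$ on $\mathbb T$, minus the uniform measure. It has mass zero, and its total variation is at most $Ck^{-5/2}+e^{-k/2}\le k^{-2}$ for large $k$. This proves (iii).

For (iv), let $\bar g=\mathbb E_xg(x)$ and apply (8) to $g-\bar g$. Part (ii) and (2) give
$$
\|g-\bar g\|_{L^a}\le\|g(x+G/k)-g(x)\|_{L^a}
+\frac C{h\sqrt k}\|g(x+hV)-g(x)\|_{L^a}
+k^{-2}\|g-\bar g\|_{L^a}.
$$
Absorb the last term into the left side. Since $g$ vanishes on at least half of $\mathbb T$, we have $|\bar g|\le2\|g-\bar g\|_{L^a}$. Inequality (9) follows. ∎

*Proof of Lemma 11.* Let $\pi$ be an optimal coupling of $\nu$ and $\mu$, and take $A,A'$ as in (5). Define
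$$
F^+(m)=\min_{z\in\operatorname{supp}\nu}\{A(z)+2^{p-1}|m-z|^p\},
$$
$$
F^-(m)=\max_{z'\in\operatorname{supp}\mu}\{A'(z')-2^{p-1}|m-z'|^p\}.
$$
Since $|z-z'|^p\le2^{p-1}(|m-z|^p+|m-z'|^p)$, we have $F^-\le F^+$.

Write $\delta_vF(m)=\frac12(F(m+v)+F(m-v))-F(m)$. For $p\le2$,
$$
\tfrac12(|m+v|^p+|m-v|^p)\le(|m|^2+|v|^2)^{p/2}\le|m|^p+|v|^p.
$$
Consequently, $\delta_vF^+\le2|v|^p$ and $\delta_vF^-\ge-2|v|^p$.

Let $\mathcal C$ be the class of real functions $\psi\le F^+$ such that $\delta_v\psi\ge-2|v|^p$ for all $v$. Let $\varphi$ be its pointwise supremum. Then $\varphi\in\mathcal C$ and $F^-\le\varphi\le F^+$. For each fixed $v$, the function
$$
\tfrac12\big(\varphi(\cdot+v)+\varphi(\cdot-v)\big)-2|v|^p
$$
also belongs to $\mathcal C$, so it is at most $\varphi$. Thus
$$
|\delta_v\varphi|\le2|v|^p\qquad\text{for all }v. \tag{18}
$$

Put $L_j(v)=2^j(\varphi(z+2^{-j}v)-\varphi(z))$. By (18),
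$$
|L_j(v)-L_{j+1}(v)|\le2\cdot2^{-(j+1)(p-1)}|v|^p.
$$
So $L_j$ converges to a function $L$ with $|L_0(v)-L(v)|\le C|v|^p$. Applying (18) again gives $L((v+v')/2)=(L(v)+L(v'))/2$. The function $L$ is locally bounded and vanishes at zero, so it is linear. This proves differentiability and (11).

Now apply (11) to the increments from $z$ to $z'$, from $z'$ to $z'+v$, and from $z$ to $z'+v$. For $|v|=|z-z'|$, we get $|\langle\nabla\varphi(z)-\nabla\varphi(z'),v\rangle|\le C|v|^p$. This proves (12).

Finally, let $(z,z')\in\operatorname{supp}\pi$. The bounds $F^-\le\varphi\le F^+$ give
$$
\varphi(z')-\varphi(z)\ge A'(z')-A(z)=|z-z'|^p.
$$
Integrating proves $\int\varphi\,d(\mu-\nu)\ge W_p^p(\mu,\nu)$. The function $\varphi$ lies between $A'(z')-2^{p-1}|\cdot-z'|^p$ and $A(z)+2^{p-1}|\cdot-z|^p$. These two differentiable functions agree at $m=(z+z')/2$, so $|\nabla\varphi(m)|=p|z-z'|^{p-1}$. By (12),
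$$
|\nabla\varphi(z)|+|\nabla\varphi(z')|\le C|z-z'|^{p-1}.
$$
Taking the $L^q(\pi)$ norm proves (10). ∎

*Proof of Lemma 12.* We first bound, at every spatial scale, the mass by which $\mu_x$ exceeds a multiple of $\bar\mu$. We then convert that bound into a transport plan.

*Step 1* (**Choose a smoothing kernel**). Let $K$ be the probability density on $\mathbb R^d$ proportional to $\prod_j(1-y_j^2)_+^4$. Put $K_r(y)=r^{-d}K(y/r)$, which is supported in the ball of radius $r\sqrt d$. We claim that, for $1\le b\le4$,
$$
\big\|K_r^{1/b}(\cdot-z)-K_r^{1/b}(\cdot-z')\big\|_{L^b(\mathbb R^d)}\le C\,\frac{|z-z'|}r, \tag{19}
$$
with an absolute constant.

Indeed, $K^{1/b}$ is Lipschitz. If $Y$ has density $K$, the variables $\chi_j=-8Y_j/(1-Y_j^2)$ are independent and centered. Their common fourth moment is finite and does not depend on $d$. Hence
$$
\|\partial_vK^{1/b}\|_{L^b}=\frac1b\Big\|\sum_jv_j\chi_j\Big\|_{L^b}\le(3\,\mathbb E\chi_1^4)^{1/4}|v|.
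$$
Integration along a segment and scaling prove (19).

*Step 2* (**Bound the excess mass**). Fix $r>0$ and write
$$
\rho_x=\mu_x*K_r,\qquad\bar\rho=\bar\mu*K_r,\qquad O_r(x)=\int(\rho_x-4\bar\rho)_+.
$$
For $y\in\mathbb R^d$, define a bounded function on $\mathbb T$ by
$$
g_y(x)=\big(\rho_x(y)^{1/(2a)}-(2\bar\rho(y))^{1/(2a)}\big)_+^2.
$$
Since $\mathbb E_x\rho_x(y)=\bar\rho(y)$, Markov's inequality shows that $g_y$ vanishes on at least half of $\mathbb T$. Wherever $\rho_x(y)>4\bar\rho(y)$, we have $g_y(x)^a\ge c\rho_x(y)$. Therefore
$$
O_r(x)\le C\int g_y(x)^a\,dy. \tag{20}
$$

Given $(x,U,\theta)$, take an optimal coupling $\pi$ of $\mu_x$ and $\mu_{x+U}$. Call a pair $(z,z')$ *short* if $\theta|z-z'|\le r$, and *long* otherwise. Move only the short pairs: set $z''=z'$ for a short pair and $z''=z$ for a long pair. Define
$$
\rho'(y)=\int K_r(y-z'')\,d\pi,\qquad
\beta=\big|\rho_x^{1/(2a)}-\rho'^{\,1/(2a)}\big|,\qquad
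\alpha=\big|\rho'^{\,1/a}-\rho_{x+U}^{1/a}\big|.
$$
The reverse triangle inequalities in $L^{2a}(\pi)$ and $L^a(\pi)$, together with (19), give
$$
\int\beta^{2a}\,dy\le C\int_{\rm short}\Big(\frac{|z-z'|}r\Big)^{2a}d\pi,\qquad
\int\alpha^a\,dy\le C\int_{\rm long}\Big(\frac{|z-z'|}r\Big)^ad\pi. \tag{21}
$$

For each $t\ge0$, the function $s\mapsto(\sqrt s-t)_+^2$ is $1$-Lipschitz. Passing from $\rho_x$ to $\rho_{x+U}$ through $\rho'$ therefore gives
$$
|g_y(x+U)-g_y(x)|\le\alpha(y)+2\beta(y)\sqrt{g_y(x)}+\beta(y)^2.
$$
Since $\theta\ge1$, it follows that for every $\tau>0$,
$$
\theta|g_y(x+U)-g_y(x)|\le\theta\alpha(y)+\tau g_y(x)+(1+\tau^{-1})(\theta\beta(y))^2.
$$
Apply (9), and choose $\tau$ small enough to absorb the middle term. We obtain
$$
\mathbb E\,g_y(x)^a\le C\,\mathbb E\big[(\theta\alpha(y))^a+(\theta\beta(y))^{2a}\big].
$$
Integrate over $y$, and use (20) and (21):
$$
\mathbb E_xO_r(x)\le C\,\mathbb E\int\min\Big\{\Big(\frac{\theta|z-z'|}r\Big)^a,\Big(\frac{\theta|z-z'|}r\Big)^{2a}\Big\}\,d\pi.
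$$
The coupling $\pi$ does not depend on $r$. Since $a<p<2a$,
$$
\int_0^\infty r^{p-1}\min\{(s/r)^a,(s/r)^{2a}\}\,dr=\Big(\frac1{p-a}+\frac1{2a-p}\Big)s^p.
$$
Together with (7), this proves
$$
\mathbb E_x\int_0^\infty r^{p-1}O_r(x)\,dr\le Ck^{-p/2}. \tag{22}
$$

*Step 3* (**Construct the transport plan**). Let $Z=\operatorname{supp}\bar\mu$. Let $\nu_x$ minimize $W_p(\mu_x,\nu)$ over probability measures $\nu\le16\bar\mu$. This is a feasible finite linear program, and duality gives
$$
W_p^p(\mu_x,\nu_x)=\max_{\psi:Z\to[0,\infty)}\Big\{\int H_\psi^p\,d\mu_x-16\int\psi\,d\bar\mu\Big\},
$$
where
$$
H_\psi(z)=\min_{\zeta\in Z}\big(\psi(\zeta)+|z-\zeta|^p\big)^{1/p}.
$$
The function $H=H_\psi$ is nonnegative and $1$-Lipschitz on $\mathbb R^d$, and $H^p\le\psi$ on $Z$.

For $t>0$, take $r=t/(4\sqrt d)$. Convolution with $K_r$ moves mass by at most $t/4$, so
$$
\mu_x(H>t)\le\int_{\{H>3t/4\}}\rho_x
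\le4\int_{\{H>3t/4\}}\bar\rho+O_r(x)
\le4\bar\mu(H>t/2)+O_r(x).
$$
Integrating against $pt^{p-1}\,dt$ yields
$$
\int H^p\,d\mu_x\le4\cdot2^p\int H^p\,d\bar\mu+p(4\sqrt d)^p\int_0^\infty r^{p-1}O_r(x)\,dr.
$$
Since $4\cdot2^p\le16$, the dual formula gives
$$
W_p^p(\mu_x,\nu_x)\le Cd^{p/2}\int_0^\infty r^{p-1}O_r(x)\,dr.
$$
Taking expectations and applying (22) completes the proof. ∎
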